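\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\h}{\mathcal H}
\newcommand{\mk}{\mathbb K}
\newcommand{\lt}{{\mathcal L^2}}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\bG}{\mathbf G}

\begin{document}

\title{Functional Autoregressive Processes on a Fixed Grid:\\ Sharp Rates for Characteristic Roots and Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a functional autoregression of order $D$ in a reproducing kernel Hilbert space, observed with or without noise on a grid that does not grow with the number $T$ of curves. The transition operators cannot be recovered from such data. We show that their characteristic roots (the eigenvalues, when $D=1$) can be, at a nearly parametric rate and from as little as one location. For every continuous kernel of infinite rank, the minimax squared error for an isolated, visible root $\lambda$ is $T^{-1}|\lambda|^{-(2+o(1))k_T}$. We determine $k_T$ both for a fixed grid and for completely observed curves. In the Sobolev space $W^{\alpha,2}$ both indices are asymptotic to $D\log T/\{(4\alpha+2)\log\log T\}$. To this order, one noisy location is therefore as informative as the complete curves, and neither permits the root-$T$ rate. In the same space, the minimax excess risk of forecasting $n$ Gaussian readings is $(1+o(1))\,n^2k_T/T$. No condition is placed on the eigenvalues of the covariance operator.
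\end{abstract}

\section{Introduction}

Many records consist of curves that arrive one after another, such as daily profiles of electricity load or temperature. Their standard model is the functional autoregressive process of order $D$, or FAR($D$), of \cite{Bosq}:
\begin{align}\label{eq:far}
X_t(r)=\sum_{d=1}^D\int_0^1A_d(r,s)X_{t-d}(s)\,ds+\epsilon_t(r),\qquad r\in[0,1].
\end{align}
An autoregression is usually fitted for two purposes. One is to learn its characteristic roots, which govern stability, persistence and cycles. The other is to forecast.

For completely observed curves, prediction is studied by \cite{Mas} and \cite{Aue}, and minimax prediction rates are obtained by \cite{MasRoche}. When the sampling points are redrawn for each curve, \cite{Rubin} estimate the second order structure and \cite{Caponera} give rates for the transition operator. For regression with independent curves under that design, minimax rates are given by \cite{YanYao}.

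Our starting point is \cite{WZWY}, who treat a grid of $n$ points shared by all curves. They place \eqref{eq:far} in a reproducing kernel Hilbert space (RKHS) and bound the nuclear norms of the $A_d$. In $W^{\alpha,2}$ they state an error bound of order $n^{-2\alpha/(2\alpha+1)}+T^{-2\alpha/(2\alpha+1)}$, and they leave measurement error open.

A common grid is usually fixed by the instrument. In their application, $n=24$ however many days are recorded. A term depending only on $n$ is then an error floor. Some floor is unavoidable for the kernels $A_d$, as it is for the mean function \citep{CaiYuan}. Moreover, the readings do not form a finite order autoregression. Measurement error alone destroys that structure \citep{Kowal}, and the unobserved part of each curve acts as an infinite-dimensional hidden state. This raises the question of what can be learned about the dynamics from a fixed grid, and how fast.

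We show that there is no floor for the characteristic roots or for forecasts of the readings. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the reproducing kernel, and put
\begin{align}\label{eq:m}
\omega_m=\frac{\mu_1\cdots\mu_m}{m!},\qquad m(x)=\min\{m\ge 0:\omega_m\le x^{-1/2}\}.
\end{align}
Our results are as follows.
\begin{itemize}
\item The minimax squared error for a root $\lambda$ is $T^{-1}|\lambda|^{-(2+o(1))k_T}$. Here $k_T=Dm(T)$ for complete curves, and $k_T=2Dm(\sqrt T)$ for a fixed grid, noisy or not (Theorems \ref{thm:upper} and \ref{thm:lower}). The estimator is a convex program followed by a ratio of contour integrals.
\item In Sobolev spaces the two indices are asymptotically equal, so there is no transition from sparse to dense sampling. We also find the exact power of $\log T$ below which roots become undetectable (Corollary \ref{cor:sob}).
\item The minimax excess risk of forecasting the readings has order $m(T)/T$. For Sobolev spaces we find its exact constant (Theorem \ref{thm:pred}).
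\end{itemize}

Several ingredients are classical. In finite dimensions, each coordinate of a vector autoregression satisfies an ARMA equation whose autoregressive part is the characteristic polynomial \citep{Zellner}. This fact and Prony's method underlie the recovery of eigenvalues from partial observations by \cite{Aldroubi} and \cite{Hsu}. \cite{Muriel} uses the Fredholm determinant as the characteristic polynomial of an FAR process. Analytic continuation from inexact data is studied by \cite{Miller} for functions with poles and by \cite{Batenkov} for entire functions. Locating zeros by contour moments goes back to \cite{Delves}. We combine these ideas with the growth bound that the RKHS nuclear norm imposes on the determinant, and we construct FAR processes showing that the resulting rates are sharp.

Section \ref{sec:model} sets up the model, Section \ref{sec:main} gives the estimators and theorems, and Section \ref{sec:conc} discusses their limits. All proofs are in the Appendix. For a power series $F(z)=\sum_hF_hz^h$ with scalar or vector coefficients, we write $\|F\|_{[k]}^2=\sum_{h\le k}\|F_h\|^2$. Spaces are complexified when needed. The positive constants $c,C$ may change between occurrences and depend only on the kernel, the grid, $D$ and the fixed parameters in the assumptions. All bounds are for sufficiently large $T$, uniformly over the stated classes.

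\section{Functional Autoregressive Processes on a Fixed Grid}\label{sec:model}

\subsection{RKHS and nuclear operators}

Let $\h$ be the RKHS of a kernel $\mk$ on $[0,1]^2$.

\begin{assumption}\label{as:k}
The kernel is continuous, $\mk(s,s)\le1$ for all $s$, and its Mercer expansion $\mk(r,s)=\sum_j\mu_j\phi_j(r)\phi_j(s)$ has infinitely many terms, with $\mu_1\ge\mu_2\ge\cdots>0$.
\end{assumption}

Assumption \ref{as:k} is in force throughout. It gives $\mu_1\le1$ and $|f(s)|\le\|f\|_\h$. The functions $\Phi_j=\sqrt{\mu_j}\phi_j$ form an orthonormal basis of $\h$. Define the operator $L$ by $L\Phi_j=\mu_j\Phi_j$.

Following \cite{WZWY}, we identify $A(r,s)=\sum_{i,j}a_{ij}\Phi_i(r)\Phi_j(s)$ with the operator on $\h$ whose matrix is $(a_{ij})$, and write $\|A\|_{\h,*}$ for its nuclear norm. The map $f\mapsto\int A(\cdot,s)f(s)ds$ is then $AL$. A kernel $f(r)g(s)$ has nuclear norm $\|f\|_\h\|g\|_\h$.

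The quantities in \eqref{eq:m} satisfy
\begin{align}\label{eq:omega}
\omega_{2l}\le\omega_l^2,\qquad \omega_{l'}\le l^{-(l'-l)}\omega_l\quad(l'\ge l\ge1).
\end{align}
Also $m(T)\to\infty$, $m(T)=O(\log T)$ and $m(T)\le2m(\sqrt T)\le2m(T)$.

\subsection{FAR processes and their characteristic roots}

Put $\A(z)=\sum_{d=1}^Dz^dA_dL$. Fix constants $C_A,C_\epsilon>0$ and $C_S>1$.

\begin{assumption}\label{as:far}
\ \\
{\bf a.} $\sum_{d=1}^D\|A_d\|_{\h,*}\le C_A$.\\
{\bf b.} For $|z|\le1$, the operator $I-\A(z)$ is invertible on $\h$ and $\|(I-\A(z))^{-1}\|\le C_S$.\\
{\bf c.} The $\epsilon_t$ are i.i.d.\ and centered, with $E\|\epsilon_t\|_\h^4\le C_\epsilon^4$.
\end{assumption}

We take $X_t$ to be the causal stationary solution of \eqref{eq:far}. Part b follows from the stability condition of \cite{WZWY}. We do not impose their condition $E(\int v\epsilon_t)^2\ge\kappa_\epsilon\|v\|_\lt^2$ for all $v\in\h$. Summing it over $v=\phi_j$ shows that it is incompatible with part c.

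We compare two observation schemes, indexed by $p$.
\begin{itemize}
\item \emph{Complete curves} ($p=1$). We observe $X_1,\dots,X_T$ exactly.
\item \emph{Fixed grid} ($p=2$). For fixed points $s_1,\dots,s_n$, we observe $Y_{ti}=X_t(s_i)+\sigma\xi_{ti}$ for $1\le t\le T$. The $\xi_{ti}$ are independent standard normal variables, independent of the curves, and $\sigma\in[0,1]$ is unknown.
\end{itemize}
Let $\mathcal P$ be the class of all such models satisfying Assumption \ref{as:far}, and set
\[
k_T=pD\,m(T^{1/p}).
\]

\begin{definition}
Let $\Delta(z)=\det(I-\A(z))$ be the Fredholm determinant. A number $\lambda\ne0$ is a characteristic root if $\Delta(1/\lambda)=0$.
\end{definition}

For $D=1$ the roots are the nonzero eigenvalues of the integral operator with kernel $A_1$.

Fix two grid points $s,s'$, which may coincide, and define
\[
g_h=E[X_hX_0(s')]\in\h,\qquad \bG(z)=\sum_{h\ge1}g_hz^h,\qquad G(z)=\sum_{h\ge1}g_h(s)z^h.
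\]
Proposition \ref{prop:rep} below shows that $\Delta G$ is entire. If $1/\lambda$ is a simple zero of $\Delta$, we call
\[
a=\lim_{z\to1/\lambda}(1-\lambda z)G(z)
\]
the \emph{amplitude} of $\lambda$. It is the coefficient of $\lambda^h$ in the autocovariance $g_h(s)$. For $D=1$, with right and left eigenvectors $u,\ell$ normalized by $\ell(u)=1$, it equals $u(s)E[\ell(X_0)X_0(s')]$. The amplitude is continuous in $(s,s')$. Hence a root that appears in the autocovariances of the curves is visible on every sufficiently fine grid, and the required fineness does not depend on $T$.

To specify which root is estimated, we use a window. Fix $\eta\in(0,1/8]$ and integers $J=J_T\to\infty$ with $J=o(m(T))$. Let $\lambda_0\in\mathbb C$, which may depend on $T$, satisfy
\begin{align}\label{eq:range}
(\mu_J/J)^{1/D}\le|\lambda_0|\le1-5\eta,
\end{align}
and put $\W_x=\{z:|\lambda_0z-1|\le x\eta\}$.

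\begin{assumption}\label{as:root}
Counted with multiplicity, $\Delta$ has exactly one zero $1/\lambda$ in $\W_4$. This zero lies in $\W_1$, and its amplitude satisfies $|a|\ge|\lambda_0|^J$.
\end{assumption}

Let $\mathcal P(\lambda_0)\subset\mathcal P$ be the resulting class. Nothing is assumed about the other roots. Any fixed model with a simple root $\lambda$ of nonzero amplitude belongs to $\mathcal P(\lambda_0)$ for large $T$, provided that $\eta$ is small and $\lambda_0$ is near $\lambda$.

\section{Estimation Methodology and Main Results}\label{sec:main}

\subsection{Representation theorem and constrained estimation}

Put $C_b=C_AC_S^2C_\epsilon^2$ and, for $h\in\mathbb Z$,
\[
w_h=\sum_{l\ge0:\ Dl\ge h}(2C_A)^l\omega_l .
\]
These weights decay faster than any geometric sequence.

\begin{proposition}[Representation theorem]\label{prop:rep}
\ \\
{\bf a.} Under Assumption \ref{as:far}a, the functions $\Delta$ and $\N=\Delta\cdot(I-\A)^{-1}$ are entire, with $|\Delta_h|\le w_h$ and $\|\N_h\|\le3w_h$.\\
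{\bf b.} Under Assumption \ref{as:far}, $(I-\A)\bG=b$ for a polynomial $b(z)=\sum_{h=1}^Db_hz^h$ with $\|b_h\|_\h\le C_b$. Consequently $G=N/\Delta$, where $N$ is entire and $|N_h|\le3DC_bw_{h-D}$.
\end{proposition}

Thus the autocovariances at a single location have an ARMA-type representation with rapidly decaying coefficients. Its denominator is the determinant of the undiscretized operator, and no quadrature error enters. We fit this representation on the first $k$ lags, where
\begin{align}\label{eq:k}
m_0=m(T^{1/p}),\qquad \bar m=m_0+\big\lceil m_0/\sqrt{\log m_0}\,\big\rceil,\qquad k=pD\bar m+2D=(1+o(1))k_T .
\end{align}

\textbf{Fixed grid.} Let $s=s_i$ and $s'=s_j$. Let $\widetilde G$ be the polynomial with coefficients $\widetilde G_h=(T-h)^{-1}\sum_{t=1}^{T-h}Y_{t+h,i}Y_{tj}$ for $1\le h\le k$. Over real polynomials $P,Q$ of degree at most $k$, solve
\begin{align}\label{eq:grid}
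\min\ \|P\widetilde G-Q\|_{[k]}\quad\text{subject to}\quad P_0=1,\ \ |P_h|\le w_h,\ \ |Q_h|\le3DC_bw_{h-D}.
\end{align}
This is least squares with box constraints in $O(\log T)$ variables. Call a solution $(\widehat\Delta,\widehat N)$, and put $\widehat G=\widehat N/\widehat\Delta$.

\textbf{Complete curves.} Let $\widetilde\bG$ have coefficients $(T-h)^{-1}\sum_{t=1}^{T-h}X_{t+h}X_t(s')$ for $1\le h\le k$. Solve, to within $T^{-1/2}$, the convex problem
\begin{align}\label{eq:full}
\min_{A_1,\dots,A_D,\,b_1,\dots,b_D}\|(I-\A)\widetilde\bG-b\|_{[k]}\quad\text{subject to}\quad\sum_d\|A_d\|_{\h,*}\le C_A,\ \ \|b_h\|_\h\le C_b .
\end{align}
Put $\widehat\Delta=\det(I-\widehat\A)$ and $\widehat G(z)=[(I-\widehat\A(z))^{-1}\widehat b(z)](s)$.

\textbf{Extracting the root.} In both schemes, $\widehat G$ may have several poles near $1/\lambda$, none of which need be accurate enough on its own. We therefore average them. Among the circles $\partial\W_x$ with $2\le x\le3$, let $\gamma$ be one on which the minimum of $|\widehat\Delta|$ is largest. Define
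\begin{align}\label{eq:est}
\widehat I_j=-\frac1{2\pi\mathrm i}\oint_\gamma z^{-j-1}\widehat G(z)\,dz,\qquad \widehat\lambda=\widehat I_{k+1}/\widehat I_k .
\end{align}
The ratio is projected onto the closed unit disc, and is set to zero if $\widehat I_k=0$.

\subsection{Minimax rates for the characteristic roots}

\begin{theorem}\label{thm:upper}
In either observation scheme, for every $\delta>0$, the estimator \eqref{eq:est} satisfies
\[
\sup_{\mathcal P(\lambda_0)}\ T|\lambda|^{(2+\delta)k_T}\,E|\widehat\lambda-\lambda|^2\longrightarrow0 .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose that $\lambda_0$ is real, $\limsup_T|\lambda_0|<\min\{C_A\mu_1,1-1/C_S\}$, and $\phi_1(s)\phi_1(s')\ne0$. In either observation scheme, for every $\delta\in(0,1)$,
\[
\inf_{\widehat\lambda}\ \sup_{\mathcal P(\lambda_0)}\ T|\lambda|^{(2-\delta)k_T}\,E|\widehat\lambda-\lambda|^2\longrightarrow\infty,
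\]
where the infimum is over all estimators. This remains true if $\sigma$ and the innovation law are known, the latter being a suitable Gaussian law.
\end{theorem}

The extra conditions in Theorem \ref{thm:lower} ensure that the scalar AR(1) process along $\phi_1$ with coefficient $\lambda_0$ is visible and lies strictly inside the class. We summarize the two theorems by saying that the minimax squared error is $T^{-1}|\lambda|^{-(2+o(1))k_T}$.

For an integer $\alpha\ge1$, equip $W^{\alpha,2}$ with the squared norm $\sum_{j=0}^{\alpha}\|f^{(j)}\|_\lt^2$, rescaled to satisfy Assumption \ref{as:k}. Then $\mu_j\asymp j^{-2\alpha}$ and $\phi_1$ is constant.

\begin{corollary}\label{cor:sob}
Let $\h=W^{\alpha,2}$. The following hold for complete curves and for any sequence of grids containing $s$ and $s'$. This includes the one-point grid when $s=s'$.\\
{\bf a.} For fixed $\lambda_0$ as in Theorem \ref{thm:lower}, the minimax squared error is
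\[
\frac1T\exp\Big\{(1+o(1))\,\frac{D\log(1/|\lambda|)}{2\alpha+1}\cdot\frac{\log T}{\log\log T}\Big\}.
\]
{\bf b.} Let $\lambda_0=(\log T)^{-\beta(2\alpha+1)/D}$ with $0<\beta<1$, and $J=\lceil(\log T)^{(1+\beta)/2}\rceil$. Then the minimax squared error is $T^{-1+\beta+o(1)}$.\\
{\bf c.} Let $\lambda_0$ be as in part b, but with $\beta>1$. There are two sequences of models in $\mathcal P$ whose data have total variation distance tending to zero. The first has the root $\lambda_0$, with amplitude bounded away from zero. The second has no root of modulus at most $2\lambda_0$.
\end{corollary}

The two schemes do not agree for every kernel. If $\log(1/\mu_j)$ is asymptotically proportional to $j$, then $2m(\sqrt T)\sim\sqrt2\,m(T)$. Discretization then has a cost in the exponent, although the curves are smoother.

\subsection{Prediction}

Let $Y_t=(Y_{t1},\dots,Y_{tn})^\top$, $\Gamma_h=E[Y_hY_0^\top]$ and $f(z)=\sum_{h\in\mathbb Z}\Gamma_hz^h$. Let $\mathcal G$ consist of the Gaussian models in $\mathcal P$ with $f(z)\succeq\kappa I$ on the unit circle. This condition concerns only the $n$ readings, and it is automatic when $\sigma^2\ge\kappa$.

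The best forecast of $Y_t$ from all earlier readings is $\sum_{h\ge1}\Pi_hY_{t-h}$. Let $V$ be its error covariance. The standardized excess risk of an estimated filter $\widehat\Pi$ is
\[
\mathcal E(\widehat\Pi)=E'\Big\|V^{-1/2}\sum_{h\ge1}(\widehat\Pi_h-\Pi_h)Y'_{-h}\Big\|^2,
\]
where $E'$ averages over an independent copy $Y'$ of the process.

\begin{theorem}\label{thm:pred}
Suppose that the matrix $(\mk(s_i,s_j))_{i,j\le n}$ is nonsingular and that $\kappa>0$ is a sufficiently small constant. With observations on the fixed grid,
\[
\inf_{\widehat\Pi}\sup_{\mathcal G}E\,\mathcal E(\widehat\Pi)\asymp\frac{m(T)}T .
\]
For $\h=W^{\alpha,2}$,
\[
\inf_{\widehat\Pi}\sup_{\mathcal G}E\,\mathcal E(\widehat\Pi)=(1+o(1))\,\frac{n^2D}{4\alpha+2}\cdot\frac{\log T}{T\log\log T}.
\]
\end{theorem}

If one uses only the geometric decay of $\Pi_h$, the attainable order is $\log T/T$ \citep{GZ}. Smoothness of $A_d$ in space improves this order in time. It allows the coefficients beyond about $k_T$ lags to be inferred from the earlier ones, even when they are too large to be dropped.

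\section{Conclusion}\label{sec:conc}

A fixed grid does not identify the transition kernels of an FAR process. Under the RKHS nuclear norm constraint, it does determine the visible roots and the best forecast of the readings at nearly parametric rates. Both rates are governed by the sequence $\mu_1\cdots\mu_m/m!$.

The rates for roots are sharp in the leading constant of the exponent, rather than up to a constant factor. Their lower bounds use real roots and innovations of rank one, so stronger excitation assumptions might allow faster rates. Our estimators use the constants of the class, and the first stage of the forecasting procedure is not a convex program. Adaptation and finite sample performance are not studied here.

\appendix

\section{Results related to stationarity}

The map $\A$ is Lipschitz on $|z|\le2$, with a constant depending only on $C_A$ and $D$. By a Neumann series, there is a constant $\rho\in(1,2)$ such that $\|(I-\A(z))^{-1}\|\le2C_S$ for $|z|\le\rho$. Writing $(I-\A(z))^{-1}=\sum_iB_iz^i$, we obtain
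\begin{align}\label{eq:ma}
X_t=\sum_{i\ge0}B_i\epsilon_{t-i},\qquad\|B_i\|\le2C_S\rho^{-i}.
\end{align}
Hence $E\|X_t\|_\h^4\le C$ and $\|\Gamma_h\|\le C\rho^{-|h|}$. Parseval's identity gives $E\|X_t\|_\h^2\le C_S^2C_\epsilon^2$.

We have $1/\Delta=\det(I+\A(I-\A)^{-1})$, and $|\det(I+B)|\le\exp\|B\|_{\h,*}$ for nuclear $B$. Therefore
\begin{align}\label{eq:detlow}
|\Delta(z)|\ge c\qquad(|z|\le\rho).
\end{align}

\begin{lemma}\label{lem:acf}
Let $Z'_t$ be $X_t(s')$ or a coordinate of $Y_t$, and let $Z_t$ be $X_t$ or a coordinate of $Y_t$. For $0\le h\le T$ and $T'\le T$, the sum $S=\sum_{t=1}^{T'}Z_{t+h}Z'_t$ satisfies $E\|S-ES\|^2\le CT$.
\end{lemma}

\begin{proof}
Replace the input $(\epsilon_u,\xi_{u1},\dots,\xi_{un})$ by an independent copy. By \eqref{eq:ma}, this changes $Z_t$ and $Z'_t$ by at most $C\rho^{-(t-u)}1_{\{t\ge u\}}$ in $L^4$. By H\"older's inequality, it changes $S$ in $L^2$ by at most $C$ for $1\le u\le2T$, and by at most $C\rho^u$ for $u\le0$. There is no change for $u>2T$. Apply the Efron--Stein inequality to each coordinate of $S$ and sum.
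\end{proof}

\section{Results related to Fredholm determinants}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
{\bf Step 1.} For a nuclear operator $B$, we have $\det(I-B)=\sum_{l\ge0}(-1)^l\operatorname{tr}\wedge^lB$, and the nuclear norm of $\wedge^lB$ is at most $\|B\|_{\h,*}^l/l!$ \citep[Chapter 3]{Simon}. Also $\wedge^l(BL)=(\wedge^lB)(\wedge^lL)$ and $\|\wedge^lL\|=\mu_1\cdots\mu_l$. Thus
\[
|\operatorname{tr}\wedge^l(BL)|\le\|B\|_{\h,*}^l\,\omega_l .
\]
Let $U$ be any operator with $\|U\|\le2$. The polynomial $\operatorname{tr}\wedge^l(U\A(z))$ has degree at most $Dl$ and is bounded by $(2C_A)^l\omega_l$ on the unit circle. Its coefficients obey the same bound. Summing over $l$ shows that the $h$th coefficient of $\det(I-U\A(z))$ has modulus at most $w_h$. Taking $U=I$ proves the claim for $\Delta$.

{\bf Step 2.} For unit vectors $f,g$, take $U=I-\langle\cdot,g\rangle_\h f$. For $z$ near zero, the determinant formula for a rank one perturbation gives
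\[
\det(I-U\A)=\Delta\,\{1+\langle\A(I-\A)^{-1}f,g\rangle_\h\}=\Delta\,\{1-\langle f,g\rangle_\h\}+\langle\N f,g\rangle_\h .
\]
By Step 1, $\|\N_h\|\le3w_h$. In particular, $\N$ is entire.

{\bf Step 3.} For $h\ge1$, equation \eqref{eq:far} gives $g_h=\sum_dA_dLg_{h-d}$. The $h$th coefficient of $(I-\A)\bG$ is therefore $b_h=\sum_{d\ge h}A_dLg_{h-d}$. It vanishes for $h>D$, and its norm is at most $C_AE\|X_0\|_\h^2\le C_b$. Finally, $N=[\N b](s)$, and $w_h$ is nonincreasing in $h$. This gives the bound on $N_h$.
\end{proof}

Put $\Omega(x)=\sum_{l\ge0}\omega_lx^l$ and $C_1=2(D+1)C_A$. Since $Dl+1\le(D+1)^l$, for $r\ge1$ we have
\begin{align}\label{eq:wsum}
\sum_{h\ge0}w_hr^h\le\Omega(C_1r^D),\qquad\sum_{h\ge0}w_{h-D}r^h\le(D+1)r^D\Omega(C_1r^D).
\end{align}
For every $\tau>0$, we have $\mu_1\cdots\mu_l\le\tau^l\prod_j\max\{1,\mu_j/\tau\}$. Hence
\begin{align}\label{eq:growth}
\Omega(x)\le e^{\tau x}\prod_{j\ge1}\max\{1,\mu_j/\tau\}.
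\end{align}
Write $R=1/|\lambda_0|$. Condition \eqref{eq:range} gives $\log R\ge5\eta$ and $J/R^D\ge\mu_J$. Taking $\tau=J/R^D$ in \eqref{eq:growth} shows that, for each fixed $x>0$,
\begin{align}\label{eq:RJ}
\Omega(xR^D)\le e^{xJ}R^{DJ}\le R^{CJ}.
\end{align}

\begin{lemma}\label{lem:extra}
Let $\bar m$ and $k$ be as in \eqref{eq:k}, put $R_*=(\bar m/\mu_{\bar m})^{1/D}$, and fix $\rho_0>1$. Let $F$ be a scalar or $\h$-valued entire function with $\|F(z)\|\le C|z|^{2D}\Omega(C_1|z|^D)^p$ for $|z|\ge1$. Then, for a constant $C'$ depending only on $C$ and $\rho_0$,
\[
\|F(z)\|\le C'\big(\|F\|_{[k]}+T^{-1/2}\big)|z|^k\qquad(\rho_0\le|z|\le R_*/2).
\]
\end{lemma}

\begin{proof}
Take $\tau=\mu_{\bar m}$ in \eqref{eq:growth} and use $\bar m!\le\bar m^{\bar m}$. This gives
\[
\Omega(C_1R_*^D)\le e^{C_1\bar m}\,\omega_{\bar m}\,R_*^{D\bar m}.
\]
By \eqref{eq:omega}, $\omega_{\bar m}\le T^{-1/(2p)}\exp(-m_0\sqrt{\log m_0})$. So $e^{C_1\bar m}\omega_{\bar m}\le T^{-1/(2p)}$ for large $T$, and $\|F(z)\|\le CT^{-1/2}R_*^k$ on $|z|=R_*$.

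Cauchy's estimate now gives $\|F_h\|\le CT^{-1/2}R_*^{k-h}$. For $|z|\le R_*/2$, the terms with $h>k$ therefore sum to at most $CT^{-1/2}|z|^k$. By Cauchy--Schwarz, the remaining terms sum to at most $\|F\|_{[k]}|z|^k(1-\rho_0^{-2})^{-1/2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Let $\Xi=\|\widetilde G-G\|_{[k]}+T^{-1/2}$ for the grid, and $\Xi=\|\widetilde\bG-\bG\|_{[k]}+T^{-1/2}$ for complete curves. Only positive lags are used, so measurement error causes no bias. Lemma \ref{lem:acf} gives $E\Xi^2\le Ck/T$.

On $\W_4$ we have $(1-4\eta)/(1-5\eta)\le|z|\le3R/2$. Also $(R/R_*)^D\le J/\bar m\to0$. Hence the conclusion of Lemma \ref{lem:extra} is available throughout $\W_4$. We repeatedly use Young's inequality in the form $\|PF\|_{[k]}\le(\sum_h\|P_h\|)\|F\|_{[k]}$.

\medskip\noindent{\bf Step 1.} We show that in both schemes
\begin{align}\label{eq:step1}
|\Delta(z)\widehat\Delta(z)\{G(z)-\widehat G(z)\}|\le R^{CJ}\,\Xi\,|z|^k\qquad(z\in\W_4).
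\end{align}

Consider the grid. By Proposition \ref{prop:rep}, the truncations of $\Delta$ and $N$ at degree $k$ are feasible in \eqref{eq:grid}. Their objective value is $\|\Delta(\widetilde G-G)\|_{[k]}\le C\Xi$. It follows that $\|\widehat\Delta G-\widehat N\|_{[k]}\le C\Xi$. The entire function
\[
F=\Delta(\widehat\Delta G-\widehat N)=\widehat\Delta N-\Delta\widehat N
\]
thus has $\|F\|_{[k]}\le C\Xi$. By \eqref{eq:wsum}, it satisfies the hypothesis of Lemma \ref{lem:extra} with $p=2$. This proves \eqref{eq:step1}.

For complete curves, the true parameters are feasible in \eqref{eq:full}. The same reasoning gives $\|(I-\widehat\A)\bG-\widehat b\|_{[k]}\le C\Xi$. The entire function
\[
F=\Delta\{(I-\widehat\A)\bG-\widehat b\}=(I-\widehat\A)\N b-\Delta\widehat b
\]
satisfies the hypothesis of Lemma \ref{lem:extra} with $p=1$. So $\|F(z)\|_\h\le C\Xi|z|^k$ on $\W_4$. With $\widehat\N=\widehat\Delta\cdot(I-\widehat\A)^{-1}$, we have $\Delta\widehat\Delta(G-\widehat G)=[\widehat\N F](s)$. Proposition \ref{prop:rep}a, \eqref{eq:wsum} and \eqref{eq:RJ} give $\|\widehat\N\|\le R^{CJ}$ on $\W_4$. Again \eqref{eq:step1} follows.

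\medskip\noindent{\bf Step 2.} We use the minimum modulus theorem \citep[Chapter I, Theorem 11]{Levin}. Let $F$ be analytic on $|z|\le2er$ with $F(0)=1$, and let $0<\eta'\le1$. Then
\[
\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\eta'}\Big)\log\max_{|\zeta|=2er}|F(\zeta)|
\]
for all $|z|\le r$ outside a union of discs whose radii sum to at most $4\eta'r$.

Apply this to $F=\Delta$ and to $F=\widehat\Delta$, with $r=2R$ and $\eta'=\eta/32$. By \eqref{eq:wsum} and \eqref{eq:RJ}, the maximum is at most $R^{CJ}$. In each case the diameters of the exceptional discs sum to at most $\eta R/2$, whereas $\partial\W_x$ has radius $x\eta R$. Hence $|\widehat\Delta|\ge R^{-CJ}$ on $\gamma$. Likewise, $|\Delta|\ge R^{-CJ}$ on some circle $\partial\W_x$ with $3\le x\le4$.

The function $(1-\lambda z)z^{-k}\widehat\Delta(G-\widehat G)$ is analytic on $\W_4$, because $\widehat\Delta\widehat G$ is entire and the only pole of $G$ there is the simple pole $1/\lambda$. By \eqref{eq:step1}, it is bounded by $R^{CJ}\Xi$ on the outer circle just found, and hence on $\gamma$. On $\gamma$ we also have $|1-\lambda z|\ge\eta/2$. Therefore
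\[
|z^{-k}\{G(z)-\widehat G(z)\}|\le R^{CJ}\Xi\qquad(z\in\gamma).
\]

\medskip\noindent{\bf Step 3.} Replacing $\widehat G$ by $G$ in the definition of $\widehat I_j$ gives $a\lambda^j$, by the residue theorem. So $|\widehat I_j-a\lambda^j|\le\zeta$ for $j=k,k+1$, where $\zeta=R^{CJ}\Xi$.

If $\zeta\le|a\lambda^k|/2$, then
\[
|\widehat\lambda-\lambda|\le\frac{|\widehat I_{k+1}-\lambda\widehat I_k|}{|\widehat I_k|}\le\frac{4\zeta}{|a\lambda^k|}.
\]
Otherwise the final bound still holds, because $|\widehat\lambda-\lambda|\le2$. Using $|a|\ge R^{-J}$, we obtain
\[
E|\widehat\lambda-\lambda|^2\le R^{CJ}\,\frac kT\,|\lambda|^{-2k}.
\]
Finally, $1/|\lambda|\ge(1-\eta)R\ge R^{4/5}$, $\log R\ge5\eta$, $J=o(k_T)$ and $k\sim k_T\to\infty$. The theorem follows. \qed

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:sob}}

The lower bounds store past values of the process in functions that the grid cannot see.

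\begin{lemma}\label{lem:hidden}
Let $\mathcal V\subset\h$ be a subspace of dimension $v<\infty$. There are $\h$-orthonormal functions $\Psi_1,\Psi_2,\dots$ that vanish on the grid, are $\lt$-orthogonal to each other and to $\mathcal V$, and satisfy $\mu_{j+n+v}\le\nu_j\le1$, where $\nu_j=\|\Psi_j\|_\lt^2$.
\end{lemma}

\begin{proof}
The functions that vanish on the grid and are $\lt$-orthogonal to $\mathcal V$ form a closed subspace of codimension at most $n+v$. Take the eigenfunctions of the compression of $L$ to this subspace. The claims follow from $\langle f,g\rangle_\lt=\langle Lf,g\rangle_\h$ and the min-max principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
{\bf Step 1.} Let $m=\lfloor(1-\delta/4)m_0\rfloor$. Apply Lemma \ref{lem:hidden} with $\mathcal V$ spanned by $\Psi_0=\Phi_1$, and put $\nu_0=\mu_1$. Let $\epsilon_t=\tau e_t\Psi_0$, where the $e_t$ are standard normal and $\tau=C_\epsilon/2$.

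Let $u,v\in[0,1]$, and let $c_1>0$ be a small constant. Starting from zero kernels, add $(\lambda_0/\mu_1)\Psi_0(r)\Psi_0(r')$ to $A_1$. Then add to $A_D$ the kernel
\[
\frac{c_1}m\Big\{\sum_{j=0}^{m-1}\Psi_{j+1}(r)\Psi_j(r')+\big(u\Psi_0(r)+v\Psi_1(r)\big)\Psi_m(r')\Big\}.
\]
The total nuclear norm is at most $|\lambda_0|/\mu_1+3c_1$, and $\|\A(z)\|\le|\lambda_0|+3c_1$ for $|z|\le1$. So Assumption \ref{as:far} holds if $c_1$ is small enough.

Write $X_t=\sum_{j=0}^mx_{t,j}\Psi_j$ and $a_j=c_1\nu_j/m$. The model reads
\begin{align*}
x_{t,0}&=\lambda_0x_{t-1,0}+ua_mx_{t-D,m}+\tau e_t,\\
x_{t,1}&=a_0x_{t-D,0}+va_mx_{t-D,m},\qquad x_{t,j+1}=a_jx_{t-D,j}\quad(1\le j<m).
\end{align*}
Put $\theta=ua_0\cdots a_m$ and $\vartheta=va_1\cdots a_m$. Eliminating the last $m$ coordinates shows that $x_{t,0}$ has transfer function $\tau/q$ and that $\Delta(z)=q(z)(1-\vartheta z^{mD})$, where
\[
q(z)=1-\lambda_0z-\frac{\theta z^{(m+1)D}}{1-\vartheta z^{mD}} .
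\]
By Lemma \ref{lem:hidden}, \eqref{eq:omega} and $\omega_{m_0-1}>T^{-1/(2p)}$,
\[
a_0\cdots a_m\ge(c_1/e)^{m+1}\omega_{m+n+1}\ge(c_1/e)^{m+1}m^{m_0-m-n-2}\,T^{-1/(2p)}\ge T^{-1/(2p)} .
\]
So all values $\theta,\vartheta\in[0,T^{-1/(2p)}]$ are available. Let $\varepsilon=c_0T^{-1/2}$ with $c_0\in(0,1)$. We compare two models, with functions $q_0$ and $q_1$, given by
\[
(\theta,\vartheta)=(0,0)\text{ and }(\varepsilon,0)\quad\text{if }p=1,\qquad(\theta,\vartheta)=(\sqrt\varepsilon,0)\text{ and }(\sqrt\varepsilon,\sqrt\varepsilon)\quad\text{if }p=2 .
\]

{\bf Step 2.} We bound the distance between the two laws. If $p=1$, the curves are the same linear function of $(x_{t,0})_{1-mD\le t\le T}$ under both models. If $p=2$, then $Y_{ti}=x_{t,0}\Psi_0(s_i)+\sigma\xi_{ti}$. In either case it suffices to compare at most $2T$ consecutive values of $x_{t,0}$.

On the unit circle, $|q_0|,|q_1|\ge c$ and $|q_0-q_1|\le2\varepsilon$. The ratio of the two spectral densities is therefore within $C\varepsilon$ of one. So are all generalized eigenvalues of the two covariance matrices. The Kullback--Leibler divergence is thus at most $CT\varepsilon^2=Cc_0^2$. By Pinsker's inequality, we can choose $c_0$ so that the total variation distance is at most $1/2$.

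{\bf Step 3.} We check that both models lie in $\mathcal P(\lambda_0)$. By \eqref{eq:RJ},
\[
\varepsilon^{1/p}\le\omega_{m_0-1}\le\Omega((2R)^D)(2R)^{-D(m_0-1)}\le R^{CJ}(2R)^{-D(m_0-1)} .
\]
Since $m_0-m\ge\delta m_0/4$ and $J=o(m_0)$, it follows that $\varepsilon^{1/p}(2R)^{(m+1)D}\to0$. Hence, uniformly on $|z|\le2R$, we have $1-\vartheta z^{mD}\to1$ and
\begin{align}\label{eq:q}
q_i(z)=1-\lambda_0z+o(1),\qquad q_0(z)-q_1(z)=(1+o(1))\,\varepsilon z^{(pm+1)D}.
\end{align}
By Rouch\'e's theorem, $q_i$ has exactly one zero $z_i$ in this disc, and $\lambda_0z_i\to1$. Cauchy's estimate gives $q_i'=-(1+o(1))\lambda_0$ on $|z|\le3R/2$.

The autocovariance generating function of $x_{t,0}$ is $\tau^2/\{q_i(z)q_i(1/z)\}$. Its terms with nonpositive powers sum to a function analytic in $|z|>1$. The amplitude of the root $1/z_i$ is therefore
\[
\frac{-\tau^2\Psi_0(s)\Psi_0(s')}{z_i\,q_i'(z_i)\,q_i(1/z_i)}=(1+o(1))\frac{\tau^2\Psi_0(s)\Psi_0(s')}{1-\lambda_0^2}.
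\]
This is bounded away from zero, while $|\lambda_0|^J\to0$. So Assumption \ref{as:root} holds.

{\bf Step 4.} By \eqref{eq:q} and the bound on $q_0'$,
\[
\tfrac12\varepsilon|z_1|^{(pm+1)D}\le|q_0(z_1)|\le2|z_1-z_0|/R .
\]
Thus $|1/z_1-1/z_0|\ge c\varepsilon|z_1|^{pmD}$. By Step 2 and Le Cam's two-point argument, every estimator has mean squared error at least $cT^{-1}|z_1|^{2pmD}$ under one of the two models. We have $2pmD=(2-\delta/2+o(1))k_T$ and $\log|z_i|=(1+o(1))\log R$. The weighted risk in the theorem is therefore at least $cR^{(\delta/2+o(1))k_T}$, which tends to infinity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sob}]
Here $\log(1/\omega_m)=(2\alpha+1)m\log m+O(m)$. For both values of $p$ this gives
\[
k_T\sim\frac{D\log T}{(4\alpha+2)\log\log T}.
\]
The upper bound for the grid uses only $s$ and $s'$. Data on any grid can be simulated from the complete curves, so the lower bound for $p=1$ applies to every sequence of grids. This proves part a. In part b, \eqref{eq:range} holds and $2k_T\log(1/|\lambda|)\sim\beta\log T$, which gives the claim.

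For part c, use the pair with $p=1$ and $c_0=1/\log T$. Steps 1 and 2 above do not use the lower bound in \eqref{eq:range}, and they show that the total variation distance tends to zero. The first model has the root $\lambda_0$, with amplitude $\tau^2\Psi_0(s)\Psi_0(s')/(1-\lambda_0^2)$.

Choose $\delta$ so small that $\beta(1-\delta/4)>1$. Then $\varepsilon(R/2)^{(m+1)D}\to\infty$. For $|z|\ge R/2$, it follows that $\varepsilon|z|^{(m+1)D}>3|z|/R\ge|1-\lambda_0z|$. So $\Delta=q_1$ has no zero in that region.
\end{proof}

\section{Proof of Theorem \ref{thm:pred}}

Matrix norms in this section are Frobenius norms. Since $\kappa I\preceq f\preceq CI$, we have $\kappa I\preceq V\preceq CI$ and $\mathcal E(\widehat\Pi)\asymp\sum_h\|\widehat\Pi_h-\Pi_h\|^2$.

\subsection{Upper bound}

Take $k$ from \eqref{eq:k} with $p=2$. We construct a filter with risk at most $(1+o(1))n^2k/T$, which proves both upper bounds.

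\medskip\noindent{\bf Step 1.} Let $\widetilde\Gamma_h=(T-h)^{-1}\sum_{t=1}^{T-h}Y_{t+h}Y_t^\top$ and $\Xi^2=\sum_{h=0}^k\|\widetilde\Gamma_h-\Gamma_h\|^2+1/T$. The $L^2$ and $L^4$ norms of centered Gaussian quadratic forms are comparable. So Lemma \ref{lem:acf} gives $\|\Xi\|_{L^4}\le C\sqrt{k/T}$.

Choose a pilot model in $\mathcal G$ whose autocovariances $\check\Gamma_h$ minimize $\sum_{h=0}^k\|\check\Gamma_h-\widetilde\Gamma_h\|^2$ to within $1/T$. Then $\sum_{h=0}^k\|\check\Gamma_h-\Gamma_h\|^2\le C\Xi^2$.

For each pair of grid points, apply Lemma \ref{lem:extra} on $|z|=\rho$ to the entire function $\Delta\check\Delta(G-\check G)=\check\Delta N-\Delta\check N$. With \eqref{eq:detlow} and Cauchy's estimate, this gives $\|\check\Gamma_h-\Gamma_h\|\le C\Xi\rho^{k-h}$ for $h>k$. Consequently,
\begin{align}\label{eq:weighted}
\sum_{h\in\mathbb Z}\varrho^{2h}\|\check\Gamma_h-\Gamma_h\|^2\le C\Xi^2\varrho^{2k}\qquad(1\le\varrho\le\sqrt\rho).
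\end{align}

\medskip\noindent{\bf Step 2.} The filter $\Pi$ is the unique square summable solution of $\sum_{i\ge1}\Pi_i\Gamma_{j-i}=\Gamma_j$, $j\ge1$. Multiplying the $j$th equation by $\varrho^j$ gives a Toeplitz system for $(\varrho^i\Pi_i)$ with symbol $f(\varrho z)$.

There is a constant $\varrho_1\in(1,\sqrt\rho)$ such that, for $1\le\varrho\le\varrho_1$, this symbol is within $\kappa/2$ of $f(z)$ on the unit circle. The Toeplitz operator then has an inverse of norm at most $2/\kappa$. By uniqueness, $\|\Pi_h\|\le C\varrho_1^{-h}$. The same statements hold for the pilot model and its filter $\check\Pi$.

Now fix $\varrho=\sqrt{\varrho_1}$. We have
\[
\sum_{i\ge1}(\check\Pi_i-\Pi_i)\check\Gamma_{j-i}=(\check\Gamma_j-\Gamma_j)-\sum_{i\ge1}\Pi_i(\check\Gamma_{j-i}-\Gamma_{j-i}).
\]
By \eqref{eq:weighted} and Young's inequality, the right side multiplied by $\varrho^j$ has $\ell^2$ norm at most $C\Xi\varrho^k$. Therefore
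\begin{align}\label{eq:tail}
\|\check\Pi_h-\Pi_h\|\le C\Xi\varrho^{k-h}\qquad(h\ge1).
\end{align}

\medskip\noindent{\bf Step 3.} Let $K=k+\lceil\sqrt k\rceil$, $H=\lceil\log^2T\rceil$ and $T'=T-H$. Set $\widehat\Pi_h=\check\Pi_h$ for $K<h\le H$, and $\widehat\Pi_h=0$ for $h>H$. With these held fixed, choose $\widehat\Pi_1,\dots,\widehat\Pi_K$ to minimize
\[
\sum_{t=H+1}^T\Big\|Y_t-\sum_h\widehat\Pi_hY_{t-h}\Big\|^2 .
\]
If the resulting filter has $\ell^2$ norm above $\log T$, replace it by zero. For large $T$ this replacement cannot increase $\mathcal E$, and it ensures $\mathcal E\le C\log^2T$.

We bound the error before the replacement. By \eqref{eq:tail}, the variables $\zeta_h=\|\widehat\Pi_h-\Pi_h\|$ satisfy
\begin{align}\label{eq:rem}
\sum_{h>K}\|\zeta_h\|_{L^4}\le C\sqrt{k/T}\,\varrho^{-\sqrt k}+C\varrho^{-H}=o(T^{-1/2}).
\end{align}
Let $Z_t\in\mathbb R^{nK}$ stack $Y_{t-1},\dots,Y_{t-K}$. Let $S=E[Z_tZ_t^\top]\succeq\kappa I$ and $\widehat S=T'^{-1}\sum_{t>H}Z_tZ_t^\top$. Let $e_t$ be the innovation of $Y_t$, and put
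\[
M=\frac1{T'}\sum_{t>H}e_tZ_t^\top,\qquad r_t=\sum_{h>K}(\Pi_h-\widehat\Pi_h)Y_{t-h}.
\]
The error term in the regression on $Z_t$ is $e_t+r_t$. On the event $\widehat S\succeq(1-1/k)S$, the normal equations and the contraction property of least squares projections give
\[
\mathcal E(\widehat\Pi)^{1/2}\le\frac{\|V^{-1/2}MS^{-1/2}\|}{1-1/k}+C\Big(\frac1{T'}\sum_{t>H}\|r_t\|^2\Big)^{1/2}+C\sum_{h>K}\zeta_h .
\]
By \eqref{eq:rem} and H\"older's inequality, the last two terms are $o(T^{-1/2})$ in $L^2$. By Gaussianity, $e_t$ is independent of the earlier readings. Hence $E\|V^{-1/2}MS^{-1/2}\|^2=n^2K/T'$.

As in Step 1, $E\|\widehat S-S\|^4\le CK^4/T^2$. The complementary event therefore has probability at most $Ck^8/T^2$, and it contributes $o(1/T)$ to the risk. Since $K\sim k$ and $T'\sim T$, the upper bound follows.

\subsection{Lower bound}

\noindent{\bf Step 1.} We embed a family of vector autoregressions in $\mathcal G$. By nonsingularity, there are $\chi_1,\dots,\chi_n\in\h$ with $\chi_i(s_j)=1_{\{i=j\}}$. Let $\mathcal V$ be their span, and let $\chi_1^*,\dots,\chi_n^*\in\mathcal V$ be the dual basis for the $\lt$ inner product.

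Take the functions of Lemma \ref{lem:hidden}. For $i\le n$ and $j\le m$, with $m$ chosen below, write $\Psi_{ij}=\Psi_{n(j-1)+i}$ and $\nu_{ij}=\|\Psi_{ij}\|_\lt^2\ge\mu_{n(j+2)}$. Let $\sigma=0$ and $\epsilon_t=\tau\sum_ie_{ti}\chi_i$, with independent standard normal $e_{ti}$. Fix $\tau>0$ so that Assumption \ref{as:far}c holds. The smallness required of $\kappa$ is $\kappa<\tau^2$.

Let $\Pi_h$, $D<h\le(m+1)D$, be matrices with entries in $[-\varepsilon,\varepsilon]$, where $\varepsilon=mT^{-1/2}$. Put $\Lambda_{ij}=(c_1/m)^j\nu_{i1}\cdots\nu_{ij}$. Starting from zero kernels, add to $A_D$ the kernel
\[
\frac{c_1}m\sum_i\Big\{\Psi_{i1}(r)\chi_i^*(r')+\sum_{j<m}\Psi_{i,j+1}(r)\Psi_{ij}(r')\Big\},
\]
and add to each $A_d$ the kernel
\[
\sum_{i,i',j}\Lambda_{ij}^{-1}\,\Pi_{jD+d}(i',i)\,\chi_{i'}(r)\Psi_{ij}(r').
\]
Each $\Lambda_{ij}$ is at least $\Lambda=(c_1/m)^m\prod_{j\le m}\mu_{n(j+2)}$. So the total nuclear norm is at most $Cc_1+Cm\varepsilon/\Lambda$.

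We have $m\varepsilon/\Lambda\to0$ in each of the following two cases.
\begin{itemize}
\item For any kernel, take $m=\lfloor m(T)/(2n)\rfloor$. By \eqref{eq:omega},
\[
\Lambda\ge(c_1/e)^m\omega_{n(m+2)}\ge(c_1/e)^m\,m^{m(T)/2-2n-1}\,T^{-1/2}.
\]
\item For $W^{\alpha,2}$, take $m=\lfloor(1-\delta)m(T)\rfloor$ with $\delta\in(0,1)$. Then $\log(1/\Lambda)\le(2\alpha+1)m\log m+O(m)$, so $\Lambda\ge T^{-(1-\delta+o(1))/2}$.
\end{itemize}
For small $c_1$, the total nuclear norm is then below $\min\{C_A,1-1/C_S\}$, and Assumption \ref{as:far} holds.

Induction on $j$ gives $\int\Psi_{ij}X_t=\Lambda_{ij}Y_{t-jD,i}$. Evaluating \eqref{eq:far} on the grid therefore yields
\[
Y_t=\sum_{h=D+1}^{(m+1)D}\Pi_hY_{t-h}+\tau e_t .
\]
Since $\sum_h\|\Pi_h\|\to0$, this autoregression is causal, its prediction filter is $\Pi$, and $V=\tau^2I$. Moreover $f=\tau^2I+o(1)$ uniformly on the unit circle. So the model lies in $\mathcal G$, and
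\[
\mathcal E(\widehat\Pi)\ge(1-o(1))\sum_h\|\widehat\Pi_h-\Pi_h\|^2 .
\]

\medskip\noindent{\bf Step 2.} Fix one entry of one matrix $\Pi_h$. Let $U$ be the corresponding matrix unit, and denote differentiation in this entry by a dot. Then $\dot f(z)=\tau^2(Uz^h+U^\top z^{-h})+o(1)$ on the unit circle, so $\sum_l\|\dot\Gamma_l\|^2=2\tau^4+o(1)$.

Let $\Sigma$ be the covariance matrix of $(Y_1,\dots,Y_T)$. The Fisher information for this entry is
\[
\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|^2\le\frac{1+o(1)}{2\tau^4}\,T\sum_l\|\dot\Gamma_l\|^2=(1+o(1))T .
\]
Give the $n^2mD$ entries independent priors with density $\varepsilon^{-1}\cos^2(\pi x/(2\varepsilon))$ on $[-\varepsilon,\varepsilon]$. Each prior has Fisher information $\pi^2/\varepsilon^2=o(T)$.

By the van Trees inequality \citep{Gill}, the Bayes squared error of an entry is at least the reciprocal of the sum of its average Fisher information and the prior information. Summing over the entries gives
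\[
\inf_{\widehat\Pi}\sup_{\mathcal G}E\,\mathcal E(\widehat\Pi)\ge(1-o(1))\frac{n^2Dm}T .
\]
The first choice of $m$ proves the lower bound for a general kernel. The second, with $\delta\downarrow0$, gives the constant for $W^{\alpha,2}$. \qed

\end{document}
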